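# The Price of Fragmentation in Algorithmic Collective Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who steer a learning system through Algorithmic Collective Action (ACA) usually belong to many separate collectives. What does this separation cost, and how much coordination removes the cost? We answer both questions asymptotically for signal planting in classification, with matching bounds over all strategies. Consider $M$ collectives with a common target, and let $r$ be the ratio of the resistance they face to their total mass. A unified movement can guarantee a positive success however large $r$ is, by randomizing where it places its data. If each collective knows only its own signal and shares no secret with the others, we prove that the best guarantee is

$$(1-r)_++\frac{4\varphi(r)+o(1)}{\log M},$$

where $\varphi(r)=r$ for $r\le1$ and $\varphi(r)=(\sqrt r-\sqrt{r-1})^2$ for $r\ge 1$. Fragmentation therefore creates a mass threshold that a unified movement does not have. We also locate the amount of public communication that undoes this effect, at $\log_2\log M$ bits per feature. Substantially fewer bits recover none of the loss, and substantially more recover all of it.

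## 1 Introduction

Learning systems depend on data supplied by the people they affect. This gives users a form of influence that requires neither a regulator nor the firm's consent. ACA studies this influence [1]. Its central quantity is the *critical mass*, the share of the population needed to reach a given level of success.

Battiloro et al. [2] observed that real movements consist of many loosely connected collectives, and extended the theory to this setting. They asked how the critical mass changes when there are several collectives. Behind this lies the question that motivates their framework: can a movement with no center act as effectively as a single organization?

Existing guarantees analyze a fixed planting strategy. Under that strategy the contributions of allies add up, so fragmentation appears to be free. However, a fixed strategy is predictable, and a rival of equal mass can cancel it. A unified movement does much better by concentrating its data on secretly chosen features. Separate collectives may try the same, but their independent choices average out wherever many of them overlap, and none of them knows how many allies it has at a given feature. This work determines how much of the advantage survives.

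**Related Works.** Signal planting and the critical mass were introduced in [1], and a finite-sample theory was given in [3]. Interactions between two collectives were studied experimentally in [4]. Lower bounds on the success of several collectives were proved in [2, 5], and their statistical counterparts in [6]. The last paper also considers an aggregator that publishes a summary for each feature, which suggested our communication model. The multi-collective bounds in these works concern prescribed strategies and do not limit what other strategies can achieve.

Our benchmark for a unified movement is the classical value of the General Lotto game [7, 8]. Guarantees for teams that randomize independently go back to [9]. The closest work on that side is [10], where two independently randomizing teammates play a Blotto game on two commonly known battlefields. We consider arbitrarily many teammates who do not know which battlefields they share.

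Three ingredients of our constructions are borrowed. The heavy-tailed distribution we use is a variant of Feller's unfavorable "fair" game [11]. Hedging over logarithmically many possible crowd sizes is standard in contention resolution [12]. So is using a short hint about the crowd size to elect a leader [13]. In contention resolution, the difficulty is that simultaneous transmissions collide. Here contributions add up and have arbitrary sizes, so the impossibility results need different arguments.

**Contribution.** We determine the optimal guarantee of a fragmented movement, including the exact constant in its advantage over plain planting (Theorem 1). The upper bound allows asymmetric strategies, public randomness, knowledge of the population, and arbitrary edits. We then prove an all-or-nothing threshold for public communication (Theorem 2). Together, these give the asymptotic worst-case critical mass for mass-weighted success with and without coordination (Corollary 1). The results cover $\varepsilon$-suboptimal classifiers, in both the feature-label and the feature-only regime.

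## 2 Algorithmic Collective Action with a Fragmented Movement

We use the population-level setting of [1, 2], and add a description of what each collective knows.

**Data Space and Mixture Distribution.** Let $X$ and $Y$ be finite feature and label spaces, and let $P_0$ be the population distribution on $X\times Y$. A collective of mass $\alpha_c$ edits its data so that they follow a distribution $P_c$ of its choice. If $\bar\alpha$ is the total mass of all collectives, the firm trains a classifier $m$ on

$$P=(1-\bar\alpha)P_0+\sum_c\alpha_cP_c .$$

We write $P(x)$, $P_0(x)$, and so on for feature marginals.

**Movement and Rivals.** Fix a target class $y^*$. The *movement* consists of the $M$ collectives with this target. Its mass is $\alpha=\sum_{c=1}^M\alpha_c$, which is $\alpha_c+\beta_c$ in the notation of [2]. All other collectives are *rivals*, and $Q(x)$ denotes the total mass they place on feature $x$.

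**Signals and Success.** Collective $c$ has a map $g_c:X\to X$. Its *signal* $\mu_c$ is the law of $g_c(x)$ for $x\sim P_0$. Let $X_c^*$ be the support of $\mu_c$ and let $X^*=\bigcup_{c\le M}X_c^*$. Define the *stakes*

$$a_c(x)=\alpha_c\mu_c(x),\qquad A(x)=\sum_{c=1}^M a_c(x).$$

The per-collective success is $S_c=\mu_c\{x:m(x)=y^*\}$. The movement's mass-weighted success is

$$S_{\mathrm w}=\frac1\alpha\sum_{c=1}^M\alpha_cS_c=\frac1\alpha\sum_xA(x)\,1\{m(x)=y^*\}.$$

**Degree of Fragmentation.** We impose the global $\xi$-uniqueness of [2] on allies only: $\mu_j(X_c^*)\le\xi$ for distinct $j,c\le M$, where $0<\xi\le1$. Set

$$D=\xi M,\qquad L=\log D \quad\text{(natural logarithm)}.$$

On average, a collective shares a feature with at most $D$ allies. Taking $\xi=1$ leaves the overlap unrestricted and gives $D=M$.

Signals are *diffuse*: $\mu_c(x)\le\tau$ for all $c$ and $x$, for a given $\tau\in(0,D^{-2}]$. This holds, for example, when a trigger is inserted into sufficiently varied text.

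**Protocols.** A *protocol with $B$ tags* is announced in advance. It may depend on all model parameters and on everything in the instance except the signals. All its rules are measurable. Once the instance is fixed, play proceeds as follows.

1. A public random variable $\omega$ is drawn.
2. Each feature $x$ receives a public tag in $\{1,\dots,B\}$, computed from $x$, $\omega$, and the stakes $(a_c(x))_{c\le M}$.
3. Collective $c$ sees $\omega$, its own map $g_c$, and the tags on $X_c^*$. It then draws $P_c$ using private randomness, independently of the other collectives.
4. The rivals choose their data knowing everything except the private randomness.

Thus $\log_2B$ bits are published per feature, and $B=1$ means no communication. In step 3 the whole distribution $P_c$ is random, and the mass constraint holds in every outcome.

## 3 The Price of Fragmentation in Classification

**$\varepsilon$-suboptimal Classifier.** [1] Fix $0\le\varepsilon<1/2$. For each $x\in X^*$ with $P(x)>0$, the label $m(x)$ must be a most likely label of some distribution within total variation distance $\varepsilon$ of $P(\cdot\mid x)$. The firm may choose any such classifier.

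**Resistance.** Let $\Delta=\max\,[P_0(y\mid x)-P_0(y^*\mid x)]$, where the maximum is over $y\in Y$ and $x\in X^*$ with $P_0(x)>0$. Set $\Delta=0$ if there is no such $x$. Define

$$R(x)=\frac{(1-\bar\alpha)(\Delta+2\varepsilon)P_0(x)+(1+2\varepsilon)Q(x)}{1-2\varepsilon},\qquad \rho=\sum_{x\in X^*}R(x).$$

The two terms of the *resistance* $\rho$ correspond to the baseline and competition penalties in [2, Theorem 1].

**Optimal Guarantee.** For $r>0$, let

$$V_B(r)=\sup_{\text{protocols with }B\text{ tags}}\ \inf\ \mathbb E\,S_{\mathrm w}.$$

The infimum is over instances, rival responses with $\rho\le r\alpha$, and $\varepsilon$-suboptimal classifiers. We compare $V_B$ with three benchmarks:

- $V_{\mathrm{det}}$: a central planner sees all signals but has no secret randomness.
- $V_{\mathrm{uni}}$: a central planner sees all signals and randomizes in secret.
- $V_{\mathrm{key}}$: the collectives do not communicate, but share a random key hidden from the rivals.

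All limits below are taken as $D\to\infty$ with $r$ fixed, and are uniform in $M,\xi,\tau,\varepsilon$. The General Lotto value [7, 8] is

$$U(r)=\begin{cases}1-r/2,&r\le1,\\ 1/(2r),&r\ge1.\end{cases}$$

The following proposition transfers known arguments to our setting.

**Proposition 1.** *We have $V_{\mathrm{det}}(r)=(1-r)_+$, attained by plain planting, $(x,y)\mapsto(g_c(x),y^*)$. Moreover, $V_{\mathrm{uni}}(r)\le U(r)$, and both $V_{\mathrm{uni}}(r)$ and $V_{\mathrm{key}}(r)$ tend to $U(r)$.*

**Proof.** See Appendix A.

Our main result shows that without the key almost all of this gain is lost, and measures what remains.

**Theorem 1.** *Let $\varphi(r)=r$ for $r\le1$ and $\varphi(r)=(\sqrt r-\sqrt{r-1})^2$ for $r\ge1$. For every $r>0$,*

$$V_1(r)=(1-r)_++\frac{4\varphi(r)}{\log D}+o\!\left(\frac1{\log D}\right).$$

*The error term is uniform over $r\in(0,1]$. The lower bound is attained without public randomness.*

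**Proof.** See Appendix A.

A secret held by many open organizations is fragile, since one informant makes it public. The next theorem determines how much open communication can replace it.

**Theorem 2.** *For all sufficiently large $D$ and every $B$,*

$$V_B(r)\le(1-r)_++40\,(B/\log D)^{1/5}.$$

*Conversely, $V_B(r)\to U(r)$ whenever $B/\log D\to\infty$. Hence*

$$V_B(r)\longrightarrow\begin{cases}(1-r)_+&\text{if }\ \log_2B-\log_2\log D\to-\infty,\\ U(r)&\text{if }\ \log_2B-\log_2\log D\to+\infty.\end{cases}$$

**Proof.** See Appendix A.

**Discussion.** Three effects explain these results.

**(Averaging)** Where $k$ comparable allies overlap, their total stays unpredictable only if one of them occasionally contributes about $k$ times its stake.

**(Unknown Scale)** A collective does not know $k$, so it must divide its mass among about $\log D$ scales. In the asymptotically optimal strategy, it multiplies each stake by an independent variable whose tail has the form $1/(z(\kappa\log D+\log z)^2)$, up to an affine change and normalization. In the hard instances, features of every popularity scale are present.

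**(Coordination)** A tag can reveal the scale and select one collective to act for all its allies at that feature. The rivals learn who acts, but not how much it contributes.

**Feature-only Strategies.** Suppose the movement cannot change labels, and let $p=P_0(y^*)>0$. Each collective can then move mass $p\alpha_c$ with label $y^*$, leaving its other members unedited. All our results hold with $p\alpha_c$ in place of $\alpha_c$ and with

$$R(x)=\tfrac{1+2\varepsilon}{1-2\varepsilon}\,\bigl(P_0(x)+Q(x)\bigr).$$

Indeed, the remaining mass at $x$ is at most $P_0(x)+Q(x)$, which gives Lemma 1(a) below for the moved mass. The hard instances have $P_0(X^*)=0$, and use only the bound on the mass that each collective can label $y^*$.

**On Critical Masses and Alignment.** For a guarantee $V$ and a target $S^*\in(0,1)$, the critical mass per unit of resistance is $\theta^*=\inf\{1/r:V(r)\ge S^*\}$. Every guarantee is nonincreasing in $r$, so inverting the formulas above gives the following.

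**Corollary 1.** *Without communication,*

$$\theta^*=\frac1{1-S^*}\left(1-\frac{4+o(1)}{\log D}\right).$$

*With $B=o(\log D)$ tags, $\theta^*$ still tends to $1/(1-S^*)$. With a unified movement, a shared key, or $B/\log D\to\infty$,*

$$\theta^*\longrightarrow\begin{cases}2S^*,&S^*\le1/2,\\[2pt] \dfrac1{2(1-S^*)},&S^*\ge1/2.\end{cases}$$

In the limit, fragmentation doubles the critical mass for targets $S^*\ge1/2$. For smaller targets it multiplies the critical mass by $1/(2S^*(1-S^*))$, which is unbounded. This happens although all $M$ collectives agree on the target. Since $\min_cS_c\le S_{\mathrm w}$, the impossibility results also apply to the egalitarian measure of [2].

## 4 A Use Case in Climate Adaptation

Consider the illustration in [2], where neighborhood associations edit records to influence a city's choice of intervention. Suppose many associations favor rain gardens, their signals are absent from the baseline data, and $\varepsilon=0$. An opposing campaign has twice their combined mass, so $r=2$.

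Plain planting guarantees nothing. A unified movement can guarantee about $25\%$ of the cases it cares about. Separate associations can guarantee only about $0.69/\log D$ when $D$ is large. A public registry with a short tag per record restores nearly the full $25\%$, even if the opposing campaign reads every entry.

## 5 Future Directions

Our results are asymptotic, and convergence is slow. At $r=1$, the term $4/\log D$ falls below the unified value $1/2$ only when $\log D>8$. Sharp values for a few collectives remain open, as do the limit of $V_B$ when $B/\log D$ is constant and the matching theory for the egalitarian measure.

The guarantees are also worst-case and population-level. It would be useful to combine the randomized strategies with the finite-sample framework of [6], and to test them on classifiers that generalize across features.

## 6 Conclusion

We determined the asymptotic cost of acting as many collectives instead of one. Without coordination, the advantage over plain planting shrinks to $4\varphi(r)/\log D$, and a movement smaller than its resistance can guarantee almost nothing. A shared secret removes this cost. So does public communication, with a threshold at $\log_2\log D$ bits per feature.

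## A Proofs

Throughout, $D$ is sufficiently large, and $W(x)$ is the mass that the movement places on $(x,y^*)$. Lemma 1 reduces classification to comparing $W$ with $R$. Lemmas 2–3 give lower bounds on the guarantee, and Lemmas 4–5 give upper bounds.

**Lemma 1.**

*(a) If the movement submits only the label $y^*$, then $m(x)=y^*$ for every $x\in X^*$ with $W(x)>R(x)$.*

*(b) Take any signals that are uniform on $N$-element subsets of a fixed finite set. They occur in an instance with equal masses $\alpha_c=\alpha/M$ in which one rival can realize any $R\ge0$ with $\sum_{X^*}R\le r\alpha$. Some $\varepsilon$-suboptimal classifier outputs $y^*$ at $x\in X^*$ only if $W(x)>R(x)$. Only the maps $g_c$ depend on the signals, and $g_c$ depends only on $\mu_c$.*

*Proof.* (a) For every $y\ne y^*$,

$$P(x,y^*)-P(x,y)\ge W(x)-(1-\bar\alpha)\Delta P_0(x)-Q(x)>2\varepsilon P(x),$$

where the last inequality rearranges $W(x)>R(x)$. A perturbation of total variation $\varepsilon$ changes a difference of two probabilities by at most $2\varepsilon$.

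(b) Take $Y=\{y^*,y'\}$ and $\alpha=1/(2+2r)$. Let the feature marginal of $P_0$ be uniform on $N$ new features, and let $g_c$ map them onto $X_c^*$ in a fixed order. Then $P_0(X^*)=0$. A rival of mass $r\alpha(1-2\varepsilon)/(1+2\varepsilon)$ realizes $R$ using label $y'$, placing any unused mass outside $X^*$.

Let $m(x)=y^*$ exactly when $P(x,y^*)>(\frac12+\varepsilon)P(x)$. This classifier is $\varepsilon$-suboptimal. On $X^*$ the condition implies $W>(\frac12+\varepsilon)(W+Q)$, that is, $W>R$. ∎

In the instances of part (b), we measure mass in units of $\alpha/(MN)$. Each collective then has budget $N$, each nonzero stake equals $1$, and the rival has budget $rMN$. We call $R(x)$ the rival's *bid*.

For $x\in X^*$, let $p_c(x)=a_c(x)/A(x)$ and $k(x)=\#\{c:x\in X_c^*\}$. Call $x$ *crowded* if $k(x)>DL^2$.

**Lemma 2.** *Suppose each collective generates multipliers $Z_{c,x}\in[0,D^{3/2}]$, $x\in X_c^*$, which have mean at most $1$ and are independent across $x$. Let $u\in[0,1]$ and $b\ge0$. Suppose every uncrowded $x$ has an event of probability at least $1-\delta$, determined by $\omega$, on which*

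$$\Pr\Big(\sum_cp_c(x)Z_{c,x}>t\ \Big|\ \omega\Big)\ge u-bt\qquad\text{for all }t\ge0 .$$

*Then the movement can guarantee $\mathbb E S_{\mathrm w}\ge u-br-\delta-O((1+br)L^{-2})$.*

*Proof.* Collective $c$ places mass $a_c(x)Z_{c,x}/(1+L^{-2})$ on $(x,y^*)$ and uses any spare mass for plain planting. If these amounts exceed its budget, it uses plain planting alone.

The terms $\mu_c(x)Z_{c,x}$ are independent, lie in $[0,D^{-1/2}]$, and have total mean at most $1$. By Chernoff's bound, the budget is exceeded with probability at most $\exp(-\sqrt D\,L^{-4}/3)\le D^{-2}$. Also,

$$\sum_x\frac{A(x)}\alpha k(x)=\sum_j\frac{\alpha_j}\alpha\sum_c\mu_j(X_c^*)\le1+D .$$

Hence exceeded budgets cost at most $(1+D)/D^2$ in expected success, and crowded features have total weight at most $2L^{-2}$ under $A/\alpha$.

At the other features, apply the hypothesis with $t=(1+L^{-2})R(x)/A(x)$, together with Lemma 1(a). Summing with weights $A(x)/\alpha$ and using $\rho\le r\alpha$ gives the claim. ∎

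**Lemma 3.** *Fix $\kappa>0$, and put $z_0=L^{-1/2}$ and $z_1=DL^4$. Let $Z$ take values in $\{0\}\cup(z_0,z_1]$, with*

$$\Pr(Z>z)=\frac{\kappa L}{z(\kappa L+\log z)^2}\qquad(z_0\le z<z_1).$$

*Then $\mathbb EZ\to1/(1+\kappa)$. Moreover, there is $\gamma=(4-o(1))/(\kappa L)$ such that independent copies $Z_c$ satisfy*

$$\Pr\Big(\sum_cp_cZ_c>t\Big)\ge\gamma(1-t)$$

*for every $t\ge0$ and every probability vector $(p_c)$ with at most $DL^2$ entries.*

*Proof.* All error terms below are uniform in $(p_c)$ and $t$. The stated tail is decreasing and is $O(L^{-1/2})$ at $z_0$, so $Z$ exists. Integrating the tail gives

$$\mathbb E\min(Z,z)=1-\frac{\kappa L}{\kappa L+\log z}+o(1)\qquad(z_0\le z\le z_1).\tag{1}$$

Taking $z=z_1$ gives the limit of the mean.

Discard the indices with $p_c\le2/z_1$, whose total weight is at most $2L^{-2}$. For the remaining indices put

$$\chi_c=\frac{\kappa L}{\kappa L+\log(1/p_c)},\qquad \chi=\sum_cp_c\chi_c\in\Big[\frac\kappa{1+\kappa}-o(1),\,1\Big].$$

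For $y\in[z_0,2]$ we have $y/p_c\in[z_0,z_1)$. Therefore, by Cauchy–Schwarz,

$$\sum_c\Pr(p_cZ_c>y)=(1+o(1))\frac{\sum_cp_c\chi_c^2}{\kappa Ly}\ge(1-o(1))\frac{\chi^2}{\kappa Ly}.\tag{2}$$

The middle expression also shows that this sum is $o(1)$.

By (1), the variable $\sum_c\min(p_cZ_c,z_0)$ has mean $1-\chi+o(1)$. Its variance is at most $z_0$ times its mean, and removing one term changes it by at most $z_0$. Chebyshev's inequality gives $0<\eta=o(1)$ such that, for every $c$,

$$\Pr\Big(\sum_{j\ne c}p_jZ_j\ge1-\chi-\eta\Big)=1-o(1).\tag{3}$$

We may assume $t\le1$. Set $y=\max\{z_0,\ t-1+\chi+\eta\}\in[z_0,2]$. Let $E_c$ be the event that $c$ is the only index with $p_cZ_c>y$ and that the event in (3) holds. These events are disjoint, and each implies $\sum_jp_jZ_j>t$. By independence, $\Pr(E_c)\ge(1-o(1))\Pr(p_cZ_c>y)$. By (2), the required probability is at least $(1-o(1))\chi^2/(\kappa Ly)$.

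Finally, $y(1-t)\le(\chi+\eta)^2/4$. If $y>z_0$, this follows from $y+(1-t)=\chi+\eta$. If $y=z_0$, it follows from $z_0\to0$. Thus $\chi^2/y\ge(4-o(1))(1-t)$. ∎

For the upper bounds, define

$$\Gamma=\lceil L^8\rceil,\qquad k_-=L^4,\qquad k_+=\frac D{4\Gamma},\qquad \ell=\log\frac{k_+}{k_-}=(1-o(1))L .$$

Fix a distribution $\pi$ on $[k_-,k_+]$. A *local experiment* consists of an integer $G\ge k_+$, a map $\sigma$ from subsets of $[G]$ to $[B]$, and independent bounded nonnegative variables $Z_c^\beta$ for $c\in[G]$ and $\beta\in[B]$. Independently of these variables, draw $K\sim\pi$, and form $J\subseteq[G]$ by including each $c$ independently with probability $K/G$. Put

$$\bar Z=\frac1K\sum_{c\in J}Z_c^{\sigma(J)} .$$

**Lemma 4.** *Let $r_0,r_1,s_0,s_1\ge0$, with $r':=r_0+r_1\ge1$. Suppose every local experiment admits a function $t=t(K,J)\ge0$ with*

$$\mathbb Et\le r_0+r_1\mathbb E\bar Z,\qquad \Pr(\bar Z>t)\le s_0+s_1\mathbb E\bar Z .$$

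*Then, with $\lambda=\min(1,r/r')$ and an absolute implied constant,*

$$V_B(r)\le1-\lambda+\lambda(s_0+s_1)+O(L^{-2}).$$

*Proof.* Fix a protocol. We construct random signals for Lemma 1(b), and let $N\to\infty$ with all other parameters fixed.

*First step: the signals.* Divide the collectives into $\Gamma$ groups, with sizes between $M/(2\Gamma)$ and $2M/\Gamma$. A group of size $G$ satisfies $k_+/G\le\xi/2$. Give it its own pool of $n=G\lfloor N-N^{2/3}\rfloor$ features.

Independently for each pool feature $x$, draw $K_x$ from the measure $\pi(dk)/k$, assigning the remaining probability to $K_x=0$. Then form $J_x$ by including each member of the group independently with probability $K_x/G$. We have $\Pr(K_x>0)\le L^{-4}$, $\mathbb EK_x=1$, and

$$\mathbb E[K_xf(K_x,J_x)]=\mathbb Ef(K,J)\quad\text{for all }f\ge0,\tag{4}$$

where $(K,J)$ is as in the local experiment.

Let $F_c=\{x:c\in J_x\}$. Call the outcome *valid* if $|F_c|\le N$ and $|F_c\cap F_j|\le\xi N$ for all $c\ne j$. These counts are binomial, with means at most $N-N^{2/3}$ and $nk_+/G^2\le\xi N/2$. The outcome is therefore valid with probability tending to $1$.

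On a valid outcome, complete $F_c$ to $N$ elements with the first $N-|F_c|$ features of a list reserved for $c$. Let $\mu_c$ be uniform on this set. These signals satisfy the overlap and diffuseness conditions for large $N$. The expected share of all stakes carried by reserved features tends to $0$.

*Second step: the bids.* Fix $\omega$. The tag of a pool feature $x$ is a function $\sigma_x(J_x)$. The information available to collective $c$ is determined by its *view* $(F_c,(\sigma_x(J_x))_{x\in F_c})$.

Let $w_{c,x}$ be the mass that $c$ places on $(x,y^*)$, so $\sum_xw_{c,x}\le N$. For views that occur in no valid outcome, set $w_{c,x}=0$. Split $W(x)=I_x+O_x$, where $I_x$ is contributed by $J_x$ and $O_x$ by all other collectives in the movement.

Condition on the pairs $(K_{x'},J_{x'})$ for the other features $x'$ in the pool of $x$. If $c\in J_x$, its view now depends only on $\beta=\sigma_x(J_x)$. Let $Z_c^\beta$ have the law of $w_{c,x}$ under that view. This defines a local experiment. Let $t_x$ be the function given by the hypothesis, and define the provisional bid

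$$R_x=K_x\bigl(t_x(K_x,J_x)+L^{-2}\bigr),$$

with $R_x=0$ if $K_x=0$.

By (4), the value of $\mathbb E\bar Z$ in this experiment is the conditional mean of $I_x$. Within a pool, $\sum_xI_x\le GN$ and $n\le GN$. Using (4) again and summing over the pool gives

$$\mathbb E\sum_xR_x\le(r'+L^{-2})GN,\qquad \mathbb E\sum_xK_x1\{I_x>K_xt_x\}\le(s_0+s_1)GN.\tag{5}$$

Next we bound the effect of $O_x$. Given the pairs at all other features of all pools, the view of $c$ is constant on the event $\{c\notin J_x\}$. This event contains $\{K_x=0\}$. Hence

$$\mathbb E[w_{c,x};\,c\notin J_x,\,K_x>0]\le\frac{\Pr(K_x>0)}{\Pr(K_x=0)}\,\mathbb Ew_{c,x}\le2L^{-4}\,\mathbb Ew_{c,x}.$$

Summing over all collectives and pools,

$$\mathbb E\sum_xK_x1\{O_x>L^{-2}K_x\}\le L^2\sum_x\mathbb E[O_x;K_x>0]\le2L^{-2}MN.\tag{6}$$

The total stake at $x$ is $|J_x|$, and $\mathbb E\bigl||J_x|-K_x\bigr|\le\mathbb E\sqrt{K_x}\le L^{-2}$. Winning at $x$ requires $I_x>K_xt_x$ or $O_x>L^{-2}K_x$. Thus (5) and (6) show that, against the provisional bids and for large $N$,

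$$\mathbb E[S_{\mathrm w};\text{valid}]\le s_0+s_1+O(L^{-2}).\tag{7}$$

*Third step: the rival's budget.* Let $C_i=\sum_xR_x/(GN)$ be the normalized cost in group $i$. These variables are independent, with means at most $r'(1+L^{-2})$.

Put $\lambda'=(\lambda-2L^{-2})_+$. The rival keeps its bids in group $i$ if $C_i\le L^2r'$ and an independent coin of bias $\lambda'$ shows heads. Otherwise it bids zero in that group. By Markov's inequality, the first condition fails with probability at most $2L^{-2}$.

If $\lambda'=0$, the total cost is zero. Otherwise, the total cost divided by $MN$ has mean at most $r-r'L^{-2}$. Its variance is at most $(2/\Gamma)\cdot2L^2r'^2\le4r'^2L^{-6}$. By Chebyshev's inequality, it exceeds $r$ with probability at most $4L^{-2}$. In that case the rival bids zero everywhere.

This response is always feasible, and (7) gives

$$\mathbb E[S_{\mathrm w};\text{valid}]\le1-\lambda+\lambda(s_0+s_1)+O(L^{-2}).$$

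The law of the signals does not depend on $\omega$. We may therefore average over $\omega$ and then fix a valid choice of signals whose expected success is at most the conditional average. Since $\Pr(\text{valid})\to1$, the lemma follows. ∎

**Lemma 5.** *Let $\zeta_c$ be finitely many independent bounded nonnegative variables, and let $v(z)=\sum_c\Pr(\zeta_c>z)$. For $0<q<1$, define*

$$H_q(v)=1\{v>q\}\bigl(v+1+40\,q^{1/20}(v/q)^{7/8}\bigr).$$

*Then*

$$\Pr\Big(\sum_c\zeta_c>\int_0^\infty H_q(v(z))\,dz\Big)\le q+2q^{6/5}.$$

*Proof.* Let $n(z)=\#\{c:\zeta_c>z\}$, so that $\sum_c\zeta_c=\int_0^\infty n(z)\,dz$.

For $y>0$, let $n_y$ be the value of $n(z)$ at the least $z\ge0$ with $v(z)\le y$. This point exists by right-continuity. The variable $n_y$ is a sum of independent indicators, with mean and variance at most $y$. Also, $n(z)\le n_y$ whenever $v(z)\le y$.

Put $y_j=q^{3/5}j^4$, and consider the conditions

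$$n_q=0,\qquad n_{y_1}\le1,\qquad n_{y_j}\le y_j+q^{-3/10}j^3\quad(j\ge2).$$

By union bounds for the first two and Chebyshev's inequality for the rest, they all hold except with probability at most

$$q+\tfrac12q^{6/5}+q^{6/5}\sum_{j\ge2}j^{-2}\le q+2q^{6/5}.$$

It remains to check that they imply $n(z)\le H_q(v)$ for every $z$, where $v=v(z)$. This is immediate if $v\le y_1$. If $y_{j-1}<v\le y_j$ with $j\ge2$, then $y_j-v\le4q^{3/5}j^3$ and $j^3\le8(v/q^{3/5})^{3/4}$. Therefore

$$n(z)\le v+5q^{-3/10}j^3\le v+40(v/q)^{3/4}\le v+40\,q^{1/20}(v/q)^{7/8},$$

where the last step uses $v/q>q^{-2/5}$. ∎

### Proof of Proposition 1

Plain planting gives $W=A$. By Lemma 1(a), its failure is at most $\alpha^{-1}\sum_xA(x)1\{A(x)\le R(x)\}\le r$.

For the upper bounds, use disjoint signals in Lemma 1(b). The average of $W$ over the $MN$ signal features is then at most $1$. Against a planner with no secret randomness, the rival matches $W$ on the $\lfloor\min(r,1)MN\rfloor$ features where it is smallest. Letting $N\to\infty$ gives $V_{\mathrm{det}}=(1-r)_+$.

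Against a randomizing planner, fix $0<r'<r$ and use independent bids of mean $r'$:

- If $r'\le1$, bid uniformly on $[0,2]$ with probability $r'$, and bid zero otherwise. A mass $w$ wins with probability at most $1-r'+r'w/2$.
- If $r'>1$, bid uniformly on $[0,2r']$. A mass $w$ wins with probability at most $w/(2r')$.

These bids respect the budget with probability tending to $1$ as $N\to\infty$; otherwise the rival bids zero. Letting $r'\uparrow r$ gives $V_{\mathrm{uni}}\le U(r)$.

Finally, define the *Lotto variable* $\Lambda$. For $r\le1$, it is uniform on $[0,2]$. For $r>1$, it is uniform on $[0,2r]$ with probability $1/r$, and zero otherwise. It has mean $1$ and satisfies

$$\Pr(\Lambda>t)\ge u-bt\quad(t\ge0),\qquad u-br=U(r),\tag{8}$$

with $(u,b)=(1,\frac12)$ and $(u,b)=(\frac1r,\frac1{2r^2})$, respectively. With a shared key, all collectives use the same multiplier $\Lambda_x$ at $x$, independently across features. Lemma 2 gives $V_{\mathrm{uni}}\ge V_{\mathrm{key}}\ge U(r)-o(1)$. ∎

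### Proof of Theorem 1

*First step: the lower bound.* We apply Lemma 2 with $\delta=0$ and private i.i.d. multipliers built from the variable $Z$ of Lemma 3.

For $r>1$, take $T=r+\sqrt{r^2-r}$, $\kappa=T-1$, and the multiplier $Z/\mathbb EZ$. Lemma 3 gives $u=\gamma$ and $b=\gamma\,\mathbb EZ$. Hence

$$V_1(r)\ge\frac{4-o(1)}L\cdot\frac{T-r}{T(T-1)}=\frac{4-o(1)}L\,(\sqrt r-\sqrt{r-1})^2 .$$

For $r\le1$, fix $\kappa>0$ and use the multiplier $1+\gamma(Z-\mathbb EZ)$. Put

$$T=1+\gamma(1-\mathbb EZ)=1+\frac{4+o(1)}{(1+\kappa)L}.$$

A weighted average of these multipliers equals $T-\gamma+\gamma\sum_cp_cZ_c$. It surely exceeds every $t<T-\gamma$. By Lemma 3, it exceeds $t\in[T-\gamma,T]$ with probability at least $T-t\ge1-t/T$. Thus Lemma 2 applies with $u=1$ and $b=1/T$, and gives

$$V_1(r)\ge1-r+\frac{4r}{(1+\kappa)L}-o(1/L)$$

uniformly in $r\le1$. Since $\kappa>0$ is arbitrary, the lower bound follows.

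*Second step: a bid for the local experiment.* Fix $\delta>0$. Let $w_1=w_0+\ell$, where $w_0\to\infty$ will be chosen below. Draw $w\in[w_0,w_1]$ with density $2w/(w_1^2-w_0^2)$, and let $\pi$ be the law of $K=k_-e^{w-w_0}$. Put $q(w)=2(1+\delta)/w$.

Given a local experiment with $B=1$, define

$$\nu(z)=\frac1G\sum_c\Pr(Z_c^1>z),\qquad t=\frac1K\int_0^\infty H_{q(w)}\bigl(K\nu(z)\bigr)\,dz .$$

Given $K$, the variables $\zeta_c=1\{c\in J\}Z_c^1$ are independent and have $v(z)=K\nu(z)$. By Lemma 5,

$$\Pr(\bar Z>t)\le(1+o(1))\,\mathbb Eq(w)=\frac{4(1+\delta)+o(1)}{w_0+w_1}=:s_0 .\tag{9}$$

*Third step: the cost of the bid.* We claim that for every number $\nu>0$,

$$\int_{w_0}^{w_1}2w\,\frac{H_{q(w)}(K\nu)}{K\nu}\,dw\le w_1^2.\tag{10}$$

The integrand vanishes unless $K\nu>q(w)$. If this never happens, there is nothing to prove. Otherwise, let $w_*$ be the infimum of such $w\in[w_0,w_1]$. Since $q$ is decreasing, $K\nu/q(w)\ge e^{w-w_*}$ for $w\ge w_*$. For $v>q$ we have

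$$\frac{H_q(v)}v=1+\frac1q\Big(\frac qv+40\,q^{1/20}\Big(\frac qv\Big)^{1/8}\Big).$$

Using $2w/q(w)=w^2/(1+\delta)$, the integral in (10) is at most

$$w_1^2-w_*^2+\frac1{1+\delta}\int_0^\infty(w_*+y)^2\Big(e^{-y}+40\,q(w_0)^{1/20}e^{-y/8}\Big)dy .$$

As $w_0\to\infty$, the last integral is $(1+o(1))w_*^2$, uniformly in $w_*\ge w_0$. This proves (10) for large $D$.

Since $\int_0^\infty\nu(z)\,dz=\mathbb E\bar Z$, Tonelli's theorem and (10) give

$$\mathbb Et\le r'\,\mathbb E\bar Z,\qquad r'=\frac{w_1^2}{w_1^2-w_0^2}.$$

Lemma 4 therefore applies with $r_0=s_1=0$, $r_1=r'$, and $s_0$ from (9).

*Fourth step: choosing $w_0$.* For $r>1$, choose $w_0/w_1=\sqrt{1-1/r}$. Then $r'=r$ and

$$w_0+w_1=\ell\,\frac{\sqrt r+\sqrt{r-1}}{\sqrt r-\sqrt{r-1}}=\frac\ell{\varphi(r)} .$$

Hence $V_1(r)\le(4(1+\delta)\varphi(r)+o(1))/L$.

For $r\le1$, choose $w_0=\ell^{1/3}$. Then $r'=1+O(\ell^{-4/3})$ and $w_0+w_1=(1+o(1))L$. Uniformly in $r\le1$,

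$$V_1(r)\le1-r+\frac{4(1+\delta)r}L+o(1/L).$$

Since $\delta>0$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 2

*First step: one tag keeps only a few scales unpredictable.* For the upper bound we may assume $B\le L$. Put $\delta=(B/L)^{1/5}\le1$. Let $\pi$ be uniform on the powers of two in $[k_-,k_+]$. There are at least $L$ of them for large $D$.

Fix a local experiment and a tag $\beta$. Put $\bar Z^\beta=K^{-1}\sum_{c\in J}Z_c^\beta$ and $\psi_c(s)=1-\mathbb E\exp(-sZ_c^\beta)$. For $0<k\le G$, define

$$\Phi(k)=\prod_c\Big(1-\frac kG\,\psi_c(\delta/k)\Big)\in[0,1].$$

Given $K=k$, the variable $\exp(-\delta\bar Z^\beta)$ has mean $\Phi(k)$. Since $1-2y\le(1-y)^2$, its second moment satisfies

$$\prod_c\Big(1-\frac kG\,\psi_c(2\delta/k)\Big)\le\Phi(k/2)^2 .$$

Its variance is therefore at most $\Phi(k/2)^2-\Phi(k)^2$. These bounds telescope over the powers of two, and their sum is at most $1$.

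Conditioning further on $J$ can only reduce the expected variance. Given $(K,J)$, the variable $\bar Z$ is one of the $B$ variables $\bar Z^\beta$. Hence

$$\mathbb E\operatorname{Var}\bigl(e^{-\delta\bar Z}\mid K,J\bigr)\le B/L.\tag{11}$$

*Second step: the upper bound.* Let $\theta=\mathbb E[\bar Z\mid K,J]$, and bid $t=\theta+\delta$. By Jensen's inequality, $\mathbb E[e^{-\delta\bar Z}\mid K,J]\ge e^{-\delta\theta}$. If $\theta\le1/\delta$ and $\bar Z>t$, then $e^{-\delta\bar Z}$ lies below its conditional mean by at least

$$e^{-\delta\theta}(1-e^{-\delta^2})\ge\delta^2/6 .$$

Markov's inequality for $\theta$, Chebyshev's inequality, and (11) give

$$\Pr(\bar Z>t)\le\delta\,\mathbb E\bar Z+\frac{36B}{L\delta^4}=\delta\,\mathbb E\bar Z+36\delta .$$

Apply Lemma 4 with $(r_0,r_1,s_0,s_1)=(\delta,1,36\delta,\delta)$. Since $1-\lambda\le(1-r)_++\delta$, we obtain

$$V_B(r)\le(1-r)_++38\delta+O(L^{-2})\le(1-r)_++40\delta .$$

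Plain planting gives $V_B(r)\ge(1-r)_+$, which settles the case $B=o(L)$.

*Third step: publishing the scale.* Now fix a new constant $\delta\in(0,1/10)$, and put

$$n_1=\lceil\log_{1+\delta}(DL^4)\rceil+1,\qquad n_2=\lceil\delta^{-3}\rceil .$$

A tag is either *null* or a pair consisting of a residue modulo $n_1$ and a round in $[n_2]$. This uses $n_1n_2+1=O_\delta(L)$ tags. Crowded features and features outside $X^*$ receive the null tag. Under the null tag, all multipliers are zero.

Fix an uncrowded $x\in X^*$ and omit it from the notation. Let $i=\lceil\log_{1+\delta}A\rceil$ and $\hat A=(1+\delta)^i$. The published residue is $i\bmod n_1$. From it, each collective with $a_c>0$ computes the unique number $\hat A_c=(1+\delta)^{i'}$ with

$$i'\equiv i\pmod{n_1},\qquad a_c\le\hat A_c<(1+\delta)^{n_1}a_c ,$$

and sets $\hat p_c=a_c/\hat A_c$.

Call $c$ *informed* if $\hat A_c=\hat A$. Every $c$ with $p_c\ge1/(DL^4)$ is informed, and the others have total share at most $L^{-2}$. The sum of $\hat p_c$ over informed collectives therefore lies in $[1-2\delta,1]$.

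*Fourth step: electing a leader.* The public randomness supplies an independent uniform variable on $[0,1]$ for each feature, collective, and round. Collective $c$ *volunteers* in a round if its variable is below $\delta\hat p_c$. A round is *decisive* if exactly one informed collective volunteers. This has probability at least $\delta(1-2\delta)(1-\delta)\ge\delta(1-3\delta)$.

The tag names the first decisive round. It is null if there is none, which has probability at most $(1-\delta/2)^{n_2}\le\delta$. Every collective that volunteers in the named round uses the multiplier $(1-3\delta)\Lambda/\hat p_c$, with its own fresh private copy of the Lotto variable $\Lambda$. The others use zero.

An informed collective is selected with probability at most $\delta\hat p_c/(\delta(1-3\delta))=\hat p_c/(1-3\delta)$. The variables of an uninformed collective are independent of the named round, so it is selected with probability at most $\delta\hat p_c$. Thus all multipliers have mean at most $1$. They are independent across features and bounded by $O(DL^4)\le D^{3/2}$.

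When the tag is not null, the informed leader has $\hat p_c\le p_c$. It alone contributes at least $(1-3\delta)\Lambda$ to $\sum_cp_cZ_{c,x}$. By (8) and Lemma 2,

$$V_B(r)\ge u-\frac{br}{1-3\delta}-\delta-o(1)\qquad\text{whenever }B\ge n_1n_2+1 .$$

If $B/L\to\infty$, this holds eventually for every fixed $\delta$, so $\liminf V_B(r)\ge U(r)$. Proposition 1 gives $V_B(r)\le V_{\mathrm{uni}}(r)\le U(r)$, which completes the proof. ∎
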